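\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Hiding a Random Function and\\ Continuous-Time Games with Noiseless Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated games in continuous time with finitely many players and actions and with noiseless signals, played with mixed strategies with delay on deterministic time grids. For every monitoring structure we give an explicit one-shot lower bound on the minmax value of a player. We prove that the bound is exact in three cases: when her opponents know all she can see and she cannot affect what they see of each other; when monitoring is bilateral and mutual; and when her action is public, her signal is public and of product form, and the other signals are arbitrary. The formula identifies the secret correlation that the opponents can build. In the first two cases it also gives the Hamiltonian for the limit minmax value of discounted differential games in which past actions are disclosed more and more frequently.
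\end{abstract}

\section{Introduction}

The minmax value is the threat on which folk theorems rest. In continuous time, where even the definition of a strategy requires care (Simon and Stinchcombe (1989), Bergin and MacLeod (1993)), it differs from its discrete-time counterpart. Rainer and Solan (2023) observed that a player who monitors her opponents perfectly can guess their random controls from the immediate past. Against mixed strategies with delay she therefore defends her minmax value in \emph{pure} actions. They suggested carrying the argument over to differential games.

With imperfect monitoring and at least three players, a second force appears. The opponents can use the signals to correlate their actions secretly (Lehrer (1991)), which may push the minmax value below the one in mixed actions. In discrete time the resulting value is understood in special cases. Gossner and Tomala (2007) characterized it by an entropy constraint when the opponents observe one another's actions and the signal of the punished player; see also Valizadeh and Gohari (2017). Gossner and H\"orner (2010) studied the signal structures under which it equals the one-shot minmax value.

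In this paper we determine how the two forces combine in continuous time, for noiseless signals and any number of players. As in Rainer and Solan (2023), we call the responding player Bard. Let $B$ be her set of actions and $g$ her payoff function. Our formula for her minmax value is
\begin{equation}\label{eq:intro}
\max_{\emptyset\ne C\subseteq B}\ \inf_{\mu\in X_C}\ \max_{b\in C}\ g(\mu,b).
\end{equation}
Here $C$ is the set of actions that Bard allows herself to use. A distribution $\mu$ over the opponents' action profiles is in $X_C$ if it meets two requirements. First, no action in $C$ tells apart two profiles in its support. Second, it can be generated when each opponent knows the coin tosses of those who precede her in a certain preorder, which is read off the signals by a finite procedure.

We prove that \eqref{eq:intro} is a lower bound for every noiseless monitoring structure, and that it is exact under each of three conditions (Theorem~\ref{th:main}). These conditions cover:
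\begin{itemize}
\item all two-player games;
\item all public signals of the opponents' actions, together with arbitrary private signals of those actions for the opponents;
\item monitoring on an undirected network;
\item a class of games in which Bard can open or jam the channels between her opponents.
\end{itemize}
Outside these conditions the bound can be strict. The time grids of our strategies are deterministic, or drawn from a countable set of dates. We do not treat the arbitrary random grids that Rainer and Solan (2023) allow.

As an illustration, take the following three-player Matching Pennies game. Each player chooses $0$ or $1$. Bard receives $0$ if $a^1=a^2\neq b$, and $1$ otherwise. Her minmax value is $1$ under perfect monitoring and $3/4$ when there are no signals. When the parity of $a^1+a^2$ is publicly observed, it is $1/2$. In the last case Bard sees every unilateral change of action, and yet she is held to her correlated minmax value.

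Three facts drive the result. By experimenting on a set of times of small measure, Bard recovers \emph{exactly} all that her actions can reveal. Given this information, the random seeds of different groups of opponents remain independent. Finally, although Bard can guess most of a random function, the part she misses can carry infinitely many bits. Under our third condition, this lets the opponents use any channel that she opens, however briefly.

Several ingredients have precedents. Kryazhimskii (1991) and Serkov (2014) showed that full-memory strategies do as well as quasi-strategies against compact sets of disturbances, and the use of short test controls comes from that literature. That public discussion preserves conditional independence is basic to secret key agreement (Maurer (1993), Ahlswede and Csisz\'ar (1993), Csisz\'ar and Narayan (2004)). Our key exchange is a variant of the one of Alpern and Schneider (1983). One-shot games in which the pattern of shared randomness is given exogenously are studied by Brice, Henzinger, and Thejaswini (2026).

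Section~\ref{sec:guess} treats guessing from partial observations. Section~\ref{sec:model} presents the model and the main theorem, which is proved in Sections~\ref{sec:bard}--\ref{sec:jam}. Section~\ref{sec:diff} turns to differential games.

\section{Guessing a Random Function from Partial Observations}\label{sec:guess}

Let $A$ and $C$ be finite sets, let $I=[s,s')$ be a bounded interval, and let $u:\Omega\times I\to A$ be jointly measurable, where $(\Omega,\calF,\prob)$ is a probability space. Bard knows the law of $u$. If she plays $b\in C$ at time $t$, she sees only $y(u_t,b)$, where $y$ is a given function. Paths that agree almost everywhere are identified. Put $d(t,t')=\prob(u_t\ne u_{t'})$.

\begin{proposition}\label{pr:guess}
For every $\ep>0$ there are a Borel set $G\subseteq I$ of full measure, disjoint Borel sets $(E_b)_{b\in C}$ in $I$ of total measure at most $\ep$, and points $s_1<\dots<s_M$ in $G$, such that:
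\begin{enumerate}
\item[(i)] For all $t\in G$ and $b\in C$, the variable $y(u_t,b)$ is a.s.\ equal to a Borel function of the path $(y(u_{t'},b))_{t'\in E_b,\,t'<t}$.
\item[(ii)] With $s_{M+1}=s'$, we have $(s_1-s)+\sum_{m=1}^M\int_{s_m}^{s_{m+1}}d(t,s_m)\,\rmd t\le\ep$.
\end{enumerate}
\end{proposition}

\begin{proof}
By joint measurability, $t\mapsto(\ind_{\{u_t=a\}})_{a\in A}$ is a strongly measurable map into $L^1(\Omega;\dR^A)$. By Lusin's Theorem it is continuous on each of a sequence of compact sets $K_p\subseteq I$ with $\Leb(I\setminus K_p)\to0$. Let $G$ be the set of $t$ such that, for some $p$, we have $t\in K_p$ and $\Leb(K_p\cap(t-\eta,t))>0$ for all $\eta>0$. By Lebesgue's density theorem, $G$ has full measure.

Enumerate as $(P_m,b_m)_{m\ge1}$ all pairs made of a set $K_p\cap(q,q')$ of positive measure, with $q,q'$ rational, and an element of $C$. Choose Borel sets $D_m\subseteq P_m$ of positive measure with $\Leb(D_1)\le\ep/2$ and $\Leb(D_{m+1})\le\Leb(D_m)/3$. The sets $D_m\setminus\bigcup_{l>m}D_l$ are disjoint and have positive measure. Let $E_b$ be the union of those with $b_m=b$.

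Fix $t\in G$, $b\in C$, and $\delta>0$. By continuity, $d(t,\cdot)\le\delta$ on one of the enumerated sets that lies to the left of $t$. Hence $J=\{t'\in E_b: t'<t,\ d(t,t')\le\delta\}$ has positive measure. For every signal $e$,
\[
\E\left|\frac1{\Leb(J)}\int_J\ind_{\{y(u_{t'},b)=e\}}\,\rmd t'-\ind_{\{y(u_t,b)=e\}}\right|\le\delta .
\]
Letting $\delta\to0$ proves (i).

For (ii), take a nonempty compact set $K\subseteq G\cap K_p$, for a large $p$, with $\Leb(I\setminus K)\le\ep/2$. Choose $\eta$ such that $d\le\ep/(2\Leb(I))$ for any two points of $K$ at distance at most $\eta$. Cover $I$ by finitely many closed intervals of length $\eta$, and let $s_1<\dots<s_M$ be the least points of $K$ in those intervals that meet $K$. Every $t\in K$ is within $\eta$ of the last $s_m\le t$. Thus $K$ and $I\setminus K$ each contribute at most $\ep/2$ to the expression in (ii).
\end{proof}

Part (ii) is the guessing principle of Rainer and Solan (2023). Part (i) has no error term. This matters, because whatever Bard fails to learn about the past might later serve as a secret key.

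\section{The Continuous-Time Repeated Game with Signals}\label{sec:model}

Bard faces a set $N=\{1,\dots,n\}$ of opponents. The action sets $B,A^1,\dots,A^n$ are finite, and $A=\prod_{j\in N}A^j$. When $(a,b)\in A\times B$ is played, Bard's instantaneous payoff is $g(a,b)$. She observes $b$ and a signal $y(a,b)$. Opponent $j$ observes $b$ and a signal $z^j(a,b)$, which includes $a^j$. Payoffs are not observed, except through the signals.

We also allow for periodic disclosure. For a given $\ell\in(0,\infty]$, all past actions are shown to all players at the dates $\ell,2\ell,\dots$. When $\ell=\infty$ there is no disclosure. Spaces of paths carry the topology of convergence in measure.

\begin{definition}[mixed strategies with delay]
A \emph{strategy} of a player consists of a grid $0=t_0<t_1<\cdots$ that tends to infinity and, for each $k$, a Borel function that gives her action at $t\in[t_k,t_{k+1})$. Its arguments are $t$, a private seed uniformly distributed on $[0,1]$, her observations on $[0,t_k)$, and the disclosures made at dates up to and including $t_k$. The strategy is \emph{pure} if it does not depend on the seed.
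\end{definition}

These are random strategies with delay in the style of Cardaliaguet and Rainer (2009). The seeds are independent, and each player chooses her own grid. By induction over the common refinement of the grids, a profile $\sigma$ of the opponents and a strategy $\tau$ of Bard induce a unique play $(a_t,b_t)_{t\ge0}$. Given a discount rate $r>0$, Bard's \emph{minmax value} is
\[
v_\ell(g)=\inf_\sigma\sup_\tau\ \E_{\sigma,\tau}\left[\int_0^\infty re^{-rt}g(a_t,b_t)\,\rmd t\right].
\]

We now define the sets $X_C$. Fix a nonempty set $C\subseteq B$, which we omit from most of the notation, and put
\[
\pi(a)=(y(a,b))_{b\in C},\qquad \zeta^j(a)=(z^j(a,b))_{b\in C}.
\]
The level sets of $\pi$ are called \emph{cells}. Opponent $i$ is \emph{visible} if $\pi$ depends on $a^i$. Let $a\ne c$ be two profiles in one cell, and let $D(a,c)=\{i:a^i\ne c^i\}$. The pair $(a,c)$ is \emph{irreducible} if there is no nonempty $S\subsetneq D(a,c)$ such that both $(c^S,a^{-S})$ and $(a^S,c^{-S})$ lie in that cell.

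\begin{definition}[the preorder]\label{def:order}
Let $\preceq$ be the smallest reflexive and transitive relation on $N$ such that:
\begin{enumerate}
\item[(R1)] $i\preceq j$ if some irreducible pair $(a,c)$ has $a^i\ne c^i$ and $\zeta^j(a)\ne\zeta^j(c)$;
\item[(R2)] if $i\preceq j$ and $j$ is visible, then $j\preceq i$.
\end{enumerate}
The classes of the equivalence relation $i\preceq j\preceq i$ are called \emph{blocks}.
\end{definition}

\begin{definition}[hidden distributions]\label{def:X}
Let $\xi^1,\dots,\xi^n$ be independent and uniform on $[0,1]$. A distribution on $A$ belongs to $X_C$ if it is concentrated on one cell and is the law of $\bigl(\varphi^j((\xi^i)_{i\preceq j})\bigr)_{j\in N}$ for some Borel functions $\varphi^j$. Extending $g$ linearly, we put
\[
w_C(g)=\inf_{\mu\in X_C}\max_{b\in C}g(\mu,b).
\]
\end{definition}

Consider the following conditions.
\begin{enumerate}
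\item[(H1)] \emph{Informed opponents.} Each $z^j$ does not depend on $b$, and $z^j(a)$ determines $(y(a,b))_{b\in B}$.
\item[(H2)] \emph{Mutual bilateral monitoring.} We have $y(a,b)=(y^i(a^i,b))_{i\in N}$ and $z^j(a,b)=\bigl(a^j,(z^{ji}(a^i,a^j))_{i\ne j}\bigr)$, where $z^{ji}$ depends on $a^i$ if and only if $z^{ij}$ depends on $a^j$.
\item[(H3)] \emph{Public product signal.} We have $y(a,b)=(y^i(a^i,b))_{i\in N}$, and each $z^j(a,b)$ includes $y(a,b)$. The functions $z^j$ are otherwise arbitrary.
\end{enumerate}

\begin{theorem}\label{th:main}
For every monitoring structure, every $r>0$, and every $\ell\in(0,\infty]$,
\[
v_\ell(g)\ \ge\ \max_{\emptyset\ne C\subseteq B}w_C(g).
\]
Equality holds under each of (H1), (H2), and (H3). Under (H1) or (H2) the maximum is attained at $C=B$, and the conclusion does not depend on whether the opponents observe Bard's action.
\end{theorem}

When $n=1$ we may take $z^1=a^1$, so (H1) holds. The minmax value is then the least, over the cells $F$, of the value of the matrix game restricted to $F\times B$. For larger $n$ every preorder can occur: let $y$ be constant and let $j$ observe $(a^i)_{i\preceq j}$.

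The next lemma lists the properties of $\preceq$ that Bard will exploit. A block is \emph{visible} if it contains a visible opponent.

\begin{lemma}\label{le:cells}
\begin{enumerate}
\item[(a)] Every cell is the product of its projections on the blocks.
\item[(b)] $\zeta^j(a)$ is determined by $\pi(a)$ and $(a^i)_{i\preceq j}$.
\item[(c)] If $j$ lies in a visible block $K$, then $\{i:i\preceq j\}=K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\ne c$ lie in a cell $F$, let $D=D(a,c)$, and write $a_S=(c^S,a^{-S})$. If the pair is not irreducible, then $D$ splits into nonempty sets $S$ and $T$ with $a_S,a_T\in F$. We prove (a) and (b) by induction on $|D|$.

For (a), it suffices to show that $a_K\in F$ for every block $K$. Suppose that the pair is irreducible. Since $\zeta^j$ determines $a^j$, rule (R1) puts $D$ inside one block, so $a_K\in\{a,c\}$. Otherwise, the induction hypothesis for the pairs $(a,a_T)$ and $(a_S,c)$ gives $a_{T\cap K}\in F$ and $a_{S\cup(T\cap K)}\in F$. These two profiles differ exactly on $S$, and the induction hypothesis for them gives $a_K\in F$.

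For (b), suppose that no $i\in D$ satisfies $i\preceq j$. If the pair is irreducible, then $\zeta^j(a)=\zeta^j(c)$ by (R1). Otherwise $\zeta^j(a)=\zeta^j(a_S)=\zeta^j(c)$ by induction.

Part (c) follows from (R2) and transitivity.
\end{proof}

\begin{corollary}[public signals]
Suppose that $y$ does not depend on $b$ and that $z^j=(a^j,y(a))$. There is a finest partition of $N$ over which all level sets of $y$ are products. The value $v_\ell(g)$ is the minimum of $\max_{b\in B}g(\mu,b)$ over the distributions $\mu$ that are concentrated on one level set and independent across the elements of this partition.
\end{corollary}

\begin{proof}
Condition (H1) holds. Rule (R1) relates $i$ and $j$ exactly when both lie in $D(a,c)$ for an irreducible pair, so $\preceq$ is an equivalence relation. The cells are products over its classes, by Lemma~\ref{le:cells}(a). If they are products over another partition, then each such set $D(a,c)$ lies in one element of that partition, and hence so does each block.
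\end{proof}

We can also say exactly when the conclusion of Rainer and Solan (2023) survives.

\begin{corollary}
Assume (H1) or (H2), and $|B|\ge2$. Then $v_\ell(g)=\min_a\max_bg(a,b)$ for every $g$ if and only if $a\mapsto(y(a,b))_{b\in B}$ is injective.
\end{corollary}

\begin{proof}
If this map is injective, $X_B$ consists of the Dirac measures. Otherwise, choose $a\ne c$ in one cell with $|D(a,c)|$ minimal. This pair is irreducible, so $D(a,c)$ lies in one block and the uniform distribution on $\{a,c\}$ is in $X_B$. Fix $b_0\in B$, and let $g(a,b)=\ind_{\{b=b_0\}}$, $g(c,b)=\ind_{\{b\ne b_0\}}$, and $g=1$ elsewhere. Then $w_B(g)\le1/2$, while the pure minmax value is $1$.
\end{proof}

\begin{remark}
The maximum over $C$ is needed under (H3). In the three-player Matching Pennies game without signals, give Bard a third action. It pays $2\cdot\ind_{\{a^1\ne a^2\}}$ and lets the opponents see each other's actions. Then $w_C\le1/2$ whenever $C$ contains this action, and $v_\ell=w_{\{0,1\}}=3/4$.

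Some condition is needed for equality. In the original game, let Bard alone observe the parity of $a^1+a^2$. The bound is $1/2$, but she defends $3/4$ by ignoring her signal.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} remains true if a grid may depend measurably on the seed, provided that each strategy draws its grid from a fixed countable set of dates. Indeed, given her seed, Bard's strategy is pure. Moreover, for all $T$ and $\ep$, the strategy of an opponent agrees on $[0,T]$, with probability at least $1-\ep$, with a strategy whose grid is deterministic.
\end{remark}

\section{A Good Response of Bard}\label{sec:bard}

In this section the monitoring structure is arbitrary. We fix $C$, and Bard uses only actions in $C$. Denote by $\omega^j$ the seed of opponent $j$, and by $\omega^K$ the seeds of the block $K$. All $\sigma$-algebras are completed.

\begin{lemma}\label{le:ind}
Suppose that the variables $(\omega^K)_K$ are independent given $\calG$. Let $(R_\lambda)_\lambda$ be a family of finite-valued functions of the seeds. Suppose that each event $\{R_\lambda=e\}$ has the form $\bigcap_KQ_K$, with $Q_K\in\calG\vee\sigma(\omega^K)$. Then $(\omega^K)_K$ are independent given $\calG\vee\sigma((R_\lambda)_\lambda)$.
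\end{lemma}

\begin{proof}
A finite subfamily forms a single variable $R$ of the same kind. For bounded Borel functions $f_K$ we have, a.s.\ on $\{R=e\}=\bigcap_KQ_K$,
\[
\E\Bigl[\prod_Kf_K(\omega^K)\Bigm|\calG\vee\sigma(R)\Bigr]
=\prod_K\frac{\E[f_K(\omega^K)\ind_{Q_K}\mid\calG]}{\prob(Q_K\mid\calG)} .
\]
This proves the claim for finite families. Since $L^1$ is separable, a countable subfamily generates the same completed $\sigma$-algebra as the whole family. The claim follows by martingale convergence.
\end{proof}

The \emph{record} at time $t$ consists of the paths of $\pi(a_\cdot)$ and $b_\cdot$ on $[0,t)$ and of the disclosures made at dates up to and including $t$. With a view to Section~\ref{sec:diff}, we let the payoff function depend on the record.

\begin{proposition}\label{pr:bard}
Let $h>0$. For each $m\ge0$, let $g_m:A\times B\to[-L,L]$ be a Borel function of the record at time $mh$. For every profile of the opponents and every $\ep>0$, Bard has a pure strategy with values in $C$ such that
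\[
\int_0^\infty\Bigl(\E\bigl[w_C(g_{\lfloor t/h\rfloor})\bigr]-\E\bigl[g_{\lfloor t/h\rfloor}(a_t,b_t)\bigr]\Bigr)^+\rmd t\le\ep .
\]
\end{proposition}

\begin{proof}
Let $(t_k)$ be a grid that contains the opponents' grids, the multiples of $h$, and the disclosure dates. We first note the following fact.
\begin{quote}
$(*)$ For $t\in[t_k,t_{k+1})$, the action $a^j_t$ is a Borel function of $t$, the record at $t_k$, and $(\omega^i)_{i\preceq j}$.
\end{quote}
Indeed, by Lemma~\ref{le:cells}(b), the observations of $j$ on $[0,t_k)$ are determined by the record and by the past actions of the opponents $i\preceq j$. Hence $(*)$ follows by induction on $k$ and transitivity.

We define Bard's strategy by induction. Suppose that it is defined on $[0,t_k)$, and let $\calG_k$ be generated by the record at $t_k$. The induction hypothesis, which is trivial for $k=0$, has two parts: $\calG_k$ is contained in Bard's information at $t_k$, and $(\omega^K)_K$ are independent given $\calG_k$.

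\smallskip\noindent\emph{Step 1: Experimentation.}
The opponents' play on $I=[t_k,t_{k+1})$ is a random function that does not depend on what Bard does on $I$. Apply Proposition~\ref{pr:guess} to it, with $\ep_k>0$ in place of $\ep$, and let Bard play $b$ on $E_b$. For $t\in G$ put
\[
\calF_t=\calG_k\vee\sigma\bigl(\pi(a_{t'}):t'\in G,\ t'\le t\bigr).
\]
By part (i) of that proposition, $\calF_t$ is contained in her information at time $t$, however she plays outside the sets $E_b$.

\smallskip\noindent\emph{Step 2: For $t\in G$, the conditional law $\mu_t$ of $a_t$ given $\calF_t$ is a.s.\ in $X_C$.}
Let $F$ be a cell, with projections $F_K$. By Lemma~\ref{le:cells}(a), and since $\pi$ depends only on the visible blocks,
\[
\{a_{t'}\in F\}=\bigcap_{K\text{ visible}}\{a^K_{t'}\in F_K\}.
\]
By $(*)$ and Lemma~\ref{le:cells}(c), the event indexed by $K$ is in $\calG_k\vee\sigma(\omega^K)$. Lemma~\ref{le:ind} shows that the conditional law of the seeds given $\calF_t$ is a.s.\ a product over the blocks. The factor of each block $K$ is the image of a uniform variable $\xi^i$, for one chosen $i\in K$. By $(*)$, $\mu_t$ has the form required in Definition~\ref{def:X}. It is concentrated on one cell because $\pi(a_t)$ is $\calF_t$-measurable.

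\smallskip\noindent\emph{Step 3: The response.}
Let $\widehat g=g_{\lfloor t_k/h\rfloor}$, which is $\calG_k$-measurable. Let $\beta_m$ be the first maximizer of $\widehat g(\mu_{s_m},\cdot)$ in $C$. By Step 1, $\beta_m$ is a.s.\ a Borel function of Bard's information at $s_m$. Outside the sets $E_b$, she plays $\beta_m$ on $[s_m,s_{m+1})$, and a fixed action on $[t_k,s_1)$. This adds finitely many points to her grid. By Step 2,
\[
\E[\widehat g(a_t,\beta_m)]\ge\E[\widehat g(a_{s_m},\beta_m)]-2L\,d(t,s_m)\ge\E[w_C(\widehat g)]-2L\,d(t,s_m).
\]
By Proposition~\ref{pr:guess}, the interval $I$ contributes at most $4L\ep_k$ to the integral in the statement. We choose $(\ep_k)$ with $4L\sum_k\ep_k\le\ep$.

\smallskip\noindent\emph{Step 4: The induction hypothesis at $t_{k+1}$.}
Let $\calF=\bigvee_{t\in G}\calF_t$. The integrals $\int_J\ind_{\{a_t\in F\}}\rmd t$, for intervals $J\subseteq I$ and cells $F$, are Bochner integrals of $\calF$-measurable variables. Hence the path of $\pi(a_\cdot)$ on $I$ is $\calF$-measurable, and so is Bard's play on $I$. Conversely, by Proposition~\ref{pr:guess}(i), this path determines each $\pi(a_t)$, $t\in G$, almost surely. Thus $\calF$ is generated by the record at $t_{k+1}$, apart from a possible disclosure at that date. Step 1 shows that $\calG_{k+1}$ is contained in Bard's information. As in Step 2, $(\omega^K)_K$ are independent given $\calF$.

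If $t_{k+1}$ is a disclosure date, adjoin the action paths of the blocks to $\calF$ one at a time, in an order that extends $\preceq$. By Lemma~\ref{le:cells}(b) and induction over the grid, the path of block $K$ is measurable with respect to $\calF$, the paths already adjoined, and $\omega^K$. Lemma~\ref{le:ind}, applied to the indicators of the events determined by this path, shows that conditional independence is preserved each time.
\end{proof}

Taking $g_m=g$, Bard's payoff is at least $w_C(g)-r\ep$. This proves the inequality in Theorem~\ref{th:main}.

\section{Hiding a Random Action Profile}\label{sec:hide}

In this section we fix $C$ and suppose that each opponent $j$ observes $\zeta^j(a_t)$, whatever Bard does. Under (H1) or (H2) this is the case with $C=B$. A \emph{string} is an element of $\{0,1\}^\dN$, and $\oplus$ denotes coordinatewise addition modulo $2$.

Suppose that $a$ and $c$ differ only in coordinate $i$, and that $\zeta^j(a)\ne\zeta^j(c)$. Then $i$ can \emph{transmit} a string to $j$ in any time interval. The interval is divided into countably many slots, the other opponents play $a^{-i}$, and in the $k$'th slot $i$ plays $a^i$ or $c^i$ according to the $k$'th bit. If $\pi(a)=\pi(c)$, the path of $\pi$ is constant, and we call the transmission \emph{hidden}. Otherwise the path of $\pi$ reveals exactly the string, and we call the transmission \emph{open}.

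\begin{definition}[whispering]
Opponent $i$ can \emph{whisper} to $j$ if, on every time interval, the opponents have a scheme with the following properties. It uses a finite grid, fresh private coins, the signals $(\zeta^l)_{l\in N}$, and a string $e$ given to $i$. For every $e$, opponent $j$ recovers $e$ almost surely, and the law of the path of $\pi$ does not depend on $e$.
\end{definition}

\begin{lemma}\label{le:whisper}
Suppose that every $\zeta^j$ determines $\pi$, or that (H2) holds. If $i\preceq j$, then $i$ can whisper to $j$. If all cells are products over the individual opponents, the scheme is a fixed finite sequence of transmissions.
\end{lemma}

\begin{proof}
The relation ``can whisper'' is reflexive, and it is transitive by relaying. It also has the following \emph{reply property}: if $i$ can whisper to $j$ and $j$ can transmit to $i$, then $j$ can whisper to $i$. To see this, let $i$ whisper a uniform string $\kappa$ to $j$, and let $j$ transmit $e\oplus\kappa$. The path of $\pi$ in the first stage is independent of $\kappa$. In the second stage it is a function of the uniform string $e\oplus\kappa$. So its law does not depend on $e$.

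Suppose that every $\zeta^j$ determines $\pi$. A visible opponent can then transmit to everyone, so whispering satisfies (R2). To check (R1), let $(a,c)$ be irreducible, with $i\in D=D(a,c)$ and $\zeta^j(a)\ne\zeta^j(c)$. If $D=\{i\}$, a hidden transmission suffices.

If $|D|\ge2$, the opponents perform countably many independent trials, each taking two slots. In a trial every member of $D$ tosses a fair coin. Let $S$ be the set of those who obtain heads. The opponents play $(c^S,a^{-S})$ in the first slot and $(a^S,c^{-S})$ in the second, for which each needs only her own coin. The trial \emph{succeeds} if both profiles lie in the cell of $a$, an event that all opponents observe. By irreducibility this happens exactly when $S=\emptyset$ or $S=D$. These two cases are equally likely and produce the same path of $\pi$. Opponent $i$ tells them apart by her coin, and $j$ by her signal in the first slot.

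Almost surely there are infinitely many successes. Thus $i$ and $j$ share a string $\kappa$ that is uniform and independent of the path of $\pi$. Irreducibility with $S=\{i\}$ shows that $i$ is visible, so she can transmit $e\oplus\kappa$ to $j$. This proves (R1), and the claim follows from the minimality of $\preceq$. Trials are not needed when the cells are products over individuals, because then every irreducible pair has $|D|=1$.

Finally, assume (H2). Irreducible pairs have $|D|=1$. If (R1) relates $i$ to $j\ne i$, then $i$ has a hidden transmission to $j$, and by mutuality $j$ can transmit to $i$. So each can whisper to the other. Moreover $j\preceq i$, by (R2) if $j$ is visible and by (R1) otherwise. Hence $\preceq$ is the equivalence relation generated by (R1), and the claim follows by transitivity.
\end{proof}

\begin{proposition}\label{pr:hide}
Under the assumptions of Lemma~\ref{le:whisper}, let $\mu\in X_C$ and $s<s'<s''$. Using fresh coins, the opponents can play on $[s,s'')$ so that their profile on $[s',s'')$ is a constant $\alpha$, which has law $\mu$ and is independent of the path of $\pi$ on $[s,s'')$.
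\end{proposition}

\begin{proof}
Each $i$ draws $\xi^i$. On $[s,s')$ she whispers its binary expansion to every $j$ with $i\preceq j$, one pair at a time. The law of the resulting path of $\pi$ does not depend on $\xi=(\xi^i)_{i\in N}$. On $[s',s'')$ opponent $j$ plays $\alpha^j=\varphi^j((\xi^i)_{i\preceq j})$, and $\pi(\alpha)$ is a.s.\ constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} under (H1) or (H2)]
Take $C=B$ and $\mu\in X_B$. Let $h=\ell$ if $\ell<\infty$, and $h=1$ otherwise. The opponents apply Proposition~\ref{pr:hide} on each interval $[mh,(m+1)h)$, with $s'=(m+\ep)h$. Bard's actions on this interval are functions of her seed, the play before $mh$, and the path of $\pi$ on the interval. They are therefore independent of $\alpha$, and for $t\in[s',(m+1)h)$,
\[
\E[g(a_t,b_t)]=\E[g(\mu,b_t)]\le\max_{b\in B}g(\mu,b).
\]
Letting $\ep\to0$ and taking the infimum over $\mu$ gives $v_\ell(g)\le w_B(g)$. These strategies make no use of the observation of Bard's action, and the lower bound holds a fortiori if the opponents observe less.
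\end{proof}

Condition (H2) can hold for all players at once. Suppose that each player $j$, Bard included, observes her own action and a signal $z^{ji}(a^i,a^j)$ of each other player $i$, and that observation is mutual. Let $g^k$ be the payoff function of player $k$, and let $w^k$ be the number $w_B(g^k)$ obtained by casting $k$ as Bard. Her opponents' blocks are the connected components of a graph, in which $i$ and $j$ are joined when one of them can tell apart two actions of the other that $k$ cannot.

\begin{corollary}[a folk theorem]
Under mutual bilateral monitoring, every Nash equilibrium gives each player $k$ at least $w^k$. Every feasible vector $u$ with $u^k>w^k$ for all $k$ is a Nash equilibrium payoff for all sufficiently small $\ell$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:main}. For the second, let the players follow, between any two consecutive disclosures, a path whose discounted average is $u$. After the first disclosure of a deviation, the deviator with the least index, say $k$, is held to $w^k+\ep$ by the strategies above. From the start of the period in which she first deviates, she obtains at most $(1-e^{-r\ell})\|g^k\|_\infty+e^{-r\ell}(w^k+\ep)$. This is below $u^k$ when $\ep$ and $\ell$ are small.
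\end{proof}

\section{Hiding When Bard Controls the Signals}\label{sec:jam}

We now assume (H3). A transmission from $i$ to $j$ is given by two profiles $a,c$ that differ only in coordinate $i$, and a \emph{required action} $b$ with $z^j(a,b)\ne z^j(c,b)$. The schemes of Section~\ref{sec:hide} fail, because Bard can avoid $b$ during the slots. We spread each transmission over a small random set that she cannot avoid.

Time is divided into \emph{periods} of equal length. At the start of a period the opponents have a \emph{base profile}, of which each knows her own coordinate, and a commonly known list of at most $|B|$ transmissions. Each sender knows her string. Fix $\ep\in(0,1)$, and define recursively numbers $p_k$ and integers $0=d_0<d_1<\cdots$ such that
\[
p_k=\ep\,4^{-k}2^{-d_{k-1}},\qquad 2^{d_k}p_k^{\,n}\ge k .
\]
A \emph{$k$-interval} is a half-open dyadic subinterval of the period, of relative length $2^{-d_k}$. To each bit of each transmission we assign infinitely many levels $k$, with no level assigned twice. For every assigned level $k$, each opponent \emph{marks} each $k$-interval with probability $p_k$, all marks being independent.

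At time $t$ an opponent considers the shortest interval that she marked and that contains $t$. If there is no such interval, she plays her base action. Otherwise its level specifies a transmission and a bit. An opponent $l\ne i$ then plays $a^l$. The sender $i$ plays $c^i$ if the bit is $1$ and $t$ lies in the second half of the interval, and $a^i$ otherwise. At any given time, the profile differs from the base profile with probability at most $n\ep$.

\begin{lemma}\label{le:dust}
The receiver of each transmission has a decoding rule with the following property. Against every strategy of Bard, she recovers the string almost surely on the event that Bard plays the required action on a set of positive measure in the period.
\end{lemma}

\begin{proof}
Normalize the length of the period to $1$, and fix a transmission and a bit. Call an interval a \emph{flash} if $j$ observes $(b,z^j(a,b))$ on at least $9/10$ of its first half, and $(b,z^j(c,b))$ on at least $9/10$ of its second half. She decodes the bit as $1$ if there are flashes among the $k$-intervals for infinitely many levels $k$ assigned to it, and as $0$ otherwise.

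The marked intervals of levels above $k$ have expected total length at most $n\sum_{k'>k}p_{k'}\le n4^{-k}2^{-d_k}$. By Markov's inequality and the Borel--Cantelli Lemma, almost surely, for all large $k$, they cover at most $1/100$ of each $k$-interval.

Suppose that the bit is $0$, and let $k$ be a large level assigned to it. On each $k$-interval the opponents' profile is constant outside these finer marks. Since $z^j(a,b)\ne z^j(c,b)$, no $k$-interval is a flash.

Suppose that the bit is $1$. Refine Bard's grid by the endpoints of the period, and let $J$ be one of its finitely many intervals in the period. Her control on $J$ depends only on her seed and on the play before $J$. Condition on these and on the strings. This does not change the law of the marks of the intervals contained in $J$. Suppose that she plays $b$ on a subset of $J$ of positive measure. By Lebesgue's density theorem there is $\theta>0$ such that, for all large $k$, there are at least $\theta2^{d_k}$ $k$-intervals in $J$ on $99/100$ of which she plays $b$. The probability that none of them is marked by all opponents is at most
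\[
\exp\bigl(-\theta2^{d_k}p_k^{\,n}\bigr)\le e^{-\theta k}.
\]
Hence, almost surely, for every large assigned $k$ one of them is marked by all opponents, and this interval is a flash.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} under (H3)]
For each nonempty $C$ choose $\mu_C\in X_C$ with $\max_{b\in C}g(\mu_C,b)\le w_C(g)+\ep$. Under (H3) every $\zeta^j$ determines $\pi$, and the cells are products over individuals. Lemma~\ref{le:whisper} and Proposition~\ref{pr:hide} provide a finite sequence of transmissions, each with a required action in $C$. At its end the opponents hold a profile $\alpha$ of law $\mu_C$, which is independent of the strings sent in open transmissions. Changing the functions $\varphi^j$ on null sets, we may assume that $\alpha$ always lies in the same cell.

\smallskip\noindent\emph{Step 1: The strategies.}
We define routines $\Sigma_C$ by a recursion like the one used for Muller games (Zielonka (1998)). Bard \emph{uses} an action in a period if she plays it there on a set of positive measure. All opponents observe which actions she uses. A call of $\Sigma_C$ \emph{stops} at the end of the first period in which Bard uses an action outside $C$.
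\begin{itemize}
\item $\Sigma_\emptyset$ has a fixed base profile. It stops after one period.
\item For $C\ne\emptyset$, a call of $\Sigma_C$ draws fresh coins and goes through the transmissions for $C$ in order. For a transmission with required action $b$, it makes a new call of $\Sigma_{C\setminus\{b\}}$, and adds the transmission to the list in every period until that call stops. At that moment either $\Sigma_C$ stops as well, or Bard has used $b$ and the receiver decodes the string.
\item After its last transmission, the call enters its \emph{final phase}, in which the base profile is $\alpha$.
\end{itemize}
Let $h=\ell$ if $\ell<\infty$, and $h=1$ otherwise. On each interval $[mh,(m+1)h)$ the opponents run $\Sigma_B$ afresh, with periods of length $h/M$. By Lemma~\ref{le:dust}, the play is a.s.\ equal to the play in which all strings are decoded correctly, and we analyze the latter.

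\smallskip\noindent\emph{Step 2: Few periods are bad.}
In each period, the innermost running call is either a call of $\Sigma_\emptyset$ or a call in its final phase. The period is \emph{bad} if this call stops at its end. The possible calls in one run of $\Sigma_B$ form a finite tree, whose size does not depend on $M$ or on Bard's strategy. Each call stops at most once. So the number of bad periods in a run is at most the size of this tree.

\smallskip\noindent\emph{Step 3: The payoff in the other periods.}
Fix a node of the tree, that is, a possible call of some $\Sigma_C$ with $C\ne\emptyset$. Its strings and its profile $\alpha$ are functions of its own coins. Let $O$ be the list of its open strings. Let $U$ consist of all other randomness: the marks, the coins of the other calls, and Bard's seed. Then $\alpha$ is independent of $(O,U)$.

The play before the call begins is a function of $U$. While the call runs, the schedule of calls and transmissions is determined by Bard's past actions. Given the schedule and $(O,U)$, the remaining coins can affect an action $a^l_t$ only through a hidden transmission of this call or through $\alpha^l$. In neither case do they change $(y^l(a^l_t,b))_{b\in C}$. By the product form of $y$, they do not change Bard's signal as long as she plays in $C$. By induction over her grid, her control is a function of $(O,U)$ up to and including the first grid interval on which she uses an action outside $C$ during the call.

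Fix a period, and let $Q$ be the event that in this period the call is in its final phase and does not stop. We have shown that $\ind_Q$, and Bard's control in this period on the event $Q$, are functions of $(O,U)$. Hence, for almost every $t$ in the period,
\[
\E[g(\alpha,b_t)\ind_Q]=\E[g(\mu_C,b_t)\ind_Q]\le(w_C(g)+\ep)\,\prob(Q).
\]
As the node varies, the events $Q$ partition the event that the period is not bad. Since $a_t$ differs from the base profile with probability at most $n\ep$, Bard's payoff is at most
\[
\max_Cw_C(g)+\ep+2n\ep\|g\|_\infty+O(1/M),
\]
uniformly over her strategies. Let $M\to\infty$, and then $\ep\to0$.
\end{proof}

\section{Differential Games}\label{sec:diff}

We keep the signals and the strategies of Section~\ref{sec:model}, and add a state in $\dR^d$ that evolves according to $\dot x_t=f(x_t,a_t,b_t)$ from a commonly known $x_0$. Bard's payoff is $\E\int_0^\infty re^{-rt}g(x_t,a_t,b_t)\,\rmd t$, where $f$ and $g$ are bounded and Lipschitz in $x$. The players learn about the state only through the signals and the disclosures. Denote Bard's minmax value by $v_\ell(x_0)$. Take $C=B$, and define
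\[
H(x,p)=\inf_{\mu\in X_B}\max_{b\in B}\bigl[p\cdot f(x,\mu,b)+r\,g(x,\mu,b)\bigr].
\]
This is the upper Hamiltonian of a game whose control sets are $B$ and the closure of $X_B$. Therefore the equation
\begin{equation}\label{eq:HJ}
rV=H(x,DV)\quad\text{on }\dR^d
\end{equation}
has a unique bounded and uniformly continuous viscosity solution $V$; see Bardi and Capuzzo-Dolcetta (1997, Chapters III and VIII).

\begin{theorem}\label{th:diff}
\begin{enumerate}
\item[(i)] Under (H1) or (H2), $v_\ell$ converges uniformly to $V$ as $\ell\to0$.
\item[(ii)] Under (H1), if $f$ depends on $a$ only through $\pi(a)$, then $v_\ell=V$ for every $\ell\in(0,\infty]$.
\end{enumerate}
\end{theorem}

With perfect monitoring, (ii) says that the minmax value in mixed strategies is the pure upper value, which is the extension suggested by Rainer and Solan (2023). With one opponent and no signals, $H$ is the mixed Hamiltonian of Krasovskii and Subbotin (1988) and of Buckdahn, Li, and Quincampoix (2013).

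\begin{proof}
Let $h=\ell<1$ in case (i). In case (ii), let $h<1$ be arbitrary, subject to $\ell/h\in\dN$ if $\ell<\infty$. In both cases $x_{mh}$ is a function of the record at $mh$, it is known to all opponents, and disclosures occur only at multiples of $h$. It suffices to bound $|v_\ell-V|$ by a quantity that vanishes with $h$.

For $\eta>0$ let
\[
W(x)=\max_{x'}\Bigl[V(x')-\frac{|x-x'|^2}{2\eta}\Bigr].
\]
Select a maximizer $x'$ as a Borel function of $x$, and put $p(x)=(x'-x)/\eta$. Since $V$ is bounded and uniformly continuous, $|x-x'|$ and $|x-x'|^2/\eta$ tend to $0$ with $\eta$, uniformly in $x$. Since $V$ is a subsolution of \eqref{eq:HJ}, we have $rV(x')\le H(x',p(x))$. Also, $|H(x,p)-H(x',p)|$ is at most a constant times $|x-x'|(1+|p|)$. Hence there is $\rho_\eta$, which tends to $0$ with $\eta$, such that $|W-V|\le\rho_\eta$ and
\begin{equation}\label{eq:W}
rW(x)\le H(x,p(x))+\rho_\eta,\qquad
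W(x+\Delta)\ge W(x)+p(x)\cdot\Delta-\frac{|\Delta|^2}{2\eta}.
\end{equation}
For fixed $\eta$, the function $p$ is bounded and $W$ is Lipschitz. Below, $c_\eta$ denotes constants that do not depend on $h$ or $x_0$.

Put $g_m=p(x_{mh})\cdot f(x_{mh},\cdot,\cdot)+r\,g(x_{mh},\cdot,\cdot)$, so that $w_B(g_m)=H(x_{mh},p(x_{mh}))$. By \eqref{eq:W}, along every play,
\begin{multline}\label{eq:step}
\int_{mh}^{(m+1)h}re^{-r(t-mh)}g(x_t,a_t,b_t)\,\rmd t+e^{-rh}W(x_{(m+1)h})-W(x_{mh})\\
\ge\int_{mh}^{(m+1)h}\bigl(g_m(a_t,b_t)-w_B(g_m)\bigr)\rmd t-\rho_\eta h-c_\eta h^2 .
\end{multline}
Let Bard use the response of Proposition~\ref{pr:bard}. Multiply \eqref{eq:step} by $e^{-rmh}$, take expectations, and sum over $m$. Since $\ep$ in that proposition is arbitrary,
\[
v_\ell(x_0)\ge V(x_0)-\rho_\eta-(\rho_\eta+c_\eta h)\frac{h}{1-e^{-rh}} .
\]

For the opposite bound, use $W(x)=\min_{x'}[V(x')+|x-x'|^2/(2\eta)]$ and $p(x)=(x-x')/\eta$. Since $V$ is a supersolution, \eqref{eq:W} and \eqref{eq:step} hold with the inequalities and the signs of the error terms reversed. Fix a finite $h$-dense subset of $X_B$. At time $mh$ the opponents select the first minimizer of $\max_bg_m(\mu,b)$ in this subset, and apply Proposition~\ref{pr:hide} on $[mh,(m+1)h)$ with $s'=mh+h^2$. As in Section~\ref{sec:hide}, given the play before $mh$, their profile after $s'$ is independent of Bard's actions on this interval. Thus, against every strategy of Bard,
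\[
\E\int_{mh}^{(m+1)h}\bigl(g_m(a_t,b_t)-w_B(g_m)\bigr)\rmd t\le c_\eta h^2 .
\]
Summing as before gives $v_\ell(x_0)\le V(x_0)+\rho_\eta+(\rho_\eta+c_\eta h)\,h/(1-e^{-rh})$. Let $h\to0$, and then $\eta\to0$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede R. and Csisz\'ar I. (1993) Common randomness in information theory and cryptography, I: Secret sharing. \emph{IEEE Transactions on Information Theory}, 39.

Alpern B. and Schneider F.B. (1983) Key exchange using `keyless cryptography'. \emph{Information Processing Letters}, 16.

Bardi M. and Capuzzo-Dolcetta I. (1997) \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser.

Bergin J. and MacLeod W.B. (1993) Continuous time repeated games. \emph{International Economic Review}, 34.

Brice L., Henzinger T.A., and Thejaswini K.S. (2026) Dicey games: Shared sources of randomness in distributed systems. arXiv:2601.18303.

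Buckdahn R., Li J., and Quincampoix M. (2013) Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies. \emph{International Journal of Game Theory}, 42.

Cardaliaguet P. and Rainer C. (2009) Stochastic differential games with asymmetric information. \emph{Applied Mathematics and Optimization}, 59.

Csisz\'ar I. and Narayan P. (2004) Secrecy capacities for multiple terminals. \emph{IEEE Transactions on Information Theory}, 50.

Gossner O. and H\"orner J. (2010) When is the lowest equilibrium payoff in a repeated game equal to the minmax payoff? \emph{Journal of Economic Theory}, 145.

Gossner O. and Tomala T. (2007) Secret correlation in repeated games with imperfect monitoring. \emph{Mathematics of Operations Research}, 32.

Krasovskii N.N. and Subbotin A.I. (1988) \emph{Game-Theoretical Control Problems}. Springer.

Kryazhimskii A.V. (1991) The problem of optimization of the ensured result: Unimprovability of full-memory strategies. In \emph{Constantin Carath\'eodory: An International Tribute}. World Scientific.

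Lehrer E. (1991) Internal correlation in repeated games. \emph{International Journal of Game Theory}, 19.

Maurer U.M. (1993) Secret key agreement by public discussion from common information. \emph{IEEE Transactions on Information Theory}, 39.

Rainer C. and Solan E. (2023) Guessing a random function and repeated games in continuous time. arXiv:2311.15048.

Serkov D.A. (2014) On the unimprovability of full-memory strategies in problems of guaranteed result optimization. \emph{Trudy Instituta Matematiki i Mekhaniki UrO RAN}, 20(3).

Simon L.K. and Stinchcombe M.B. (1989) Extensive form games in continuous time: Pure strategies. \emph{Econometrica}, 57.

Valizadeh M. and Gohari A. (2017) Playing games with bounded entropy. arXiv:1702.05719.

Zielonka W. (1998) Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science}, 200.

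\endgroup
\end{document}
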